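# Rényi Privacy Budget Scheduling with $s$ Blocks per Task Has Approximation Threshold $\Theta(2^s/s)$ on the Standard Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy (DP) makes user data a finite resource, and a scheduler must decide which tasks get to spend it. Under Rényi DP (RDP) accounting, this is the *privacy knapsack* problem behind the DPack scheduler: every data block must stay within budget at some Rényi order, which may differ between blocks. We determine, up to a constant factor, how well the offline problem can be approximated in polynomial time. We assume that each task requests an arbitrary set of at most $s$ blocks, that demands are exact RDP curves, and that the orders are the standard ones. Unless NP ⊆ BPP, the answer is $\Theta(2^s/s)$, against $\Theta(s)$ for traditional DP. We show that: (1) for fixed $s\ge3$, any ratio below $2^s/(2s)$ is NP-hard on partly consumed blocks, even when every task is one tiny, unit-weight subsampled Gaussian; (2) a randomized scheduler achieves $O(2^s/s)$ in expectation, with a constant that depends only on the set of orders; and (3) exponential hardness requires blocks whose remaining capacities differ greatly across orders.

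## 1 Introduction

Systems that train many models on the same data must ration its privacy budget. PrivateKube [2], Cohere [3] and DPack [1] split the data into blocks and charge each task to the blocks it reads. They use RDP accounting [4], under which a block is safe as long as *one* Rényi order remains within budget.

Tholoniat et al. [1] formalized the resulting optimization problem as privacy knapsack. They proved that it is NP-hard, and that it has a fully polynomial approximation scheme for one block but not for two, unless P = NP. Their DPack heuristic estimates a "best alpha" for each block and then packs greedily. These results do not say how much better a multi-block scheduler could be: the lack of a fully polynomial scheme does not exclude even a ratio of 1.01.

We settle this question in terms of $s$, the largest number of blocks that a task requests. To our knowledge, the best available bounds were inherited from ordinary packing. Set packing gives a lower bound of $\Omega(s)$ [9]. Guessing one of the $|A|$ orders for each block and running a packing algorithm [8] gives an upper bound of $O(s|A|^s)$. Neither is tight.

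| Accounting | Hardness | Algorithm |
|---|---|---|
| Traditional DP | $\Omega(s)$ [9] | $O(s)$ [8] |
| RDP, eight standard orders, inherited bounds | $\Omega(s)$ | $O(s\,8^s)$ |
| RDP, eight standard orders, **this paper** | $2^s/(2s)$ | $O(2^s/s)$ |

The lower bound uses the budget and orders of DPack's own microbenchmark. Each task is a single subsampled Gaussian, charged identically to all of its blocks. The tasks are so small that the whole difficulty lies in coordinating the best alphas.

The upper bound allows arbitrary weights and task sizes. It shows that the shape of RDP curves reduces the orders to two per block. It also shows that the knapsack constraints, which alone cost a factor $\Theta(s)$, cost only a constant on top of choosing between these two orders.

Both results concern the worst case over arbitrary request sets. The hard instances use nearly exhausted blocks, and our algorithm's constant is large.

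§2 fixes the model. §3 gives the two bounds, and §4 identifies the workloads on which the lower bound can arise. §5 discusses earlier work and §6 concludes. The hardness reductions are in Appendix A.

## 2 Background

### 2.1 RDP Accounting

A mechanism's exact *RDP curve* $d(\alpha)$ is the supremum, over neighboring datasets, of the order-$\alpha$ Rényi divergence between its output distributions. The curve is nondecreasing, and $(\alpha-1)d(\alpha)$ is convex [5]. Curves add under composition.

An accountant tracks a finite set $A\subset(1,\infty)$ of at least two orders. A fresh block with budget $(\epsilon,\delta)$ has capacity
$$\epsilon_\alpha=\epsilon-\frac{\ln(1/\delta)}{\alpha-1}$$
at order $\alpha$. Its *remaining capacity* is $\epsilon_\alpha$, or an unlocked fraction of it, minus the curves of the tasks already run [1, §3.4].

**The standard configuration.** Following [1, §6.2], this means $(\epsilon,\delta)=(10,10^{-7})$ and $A=\{3,4,5,6,8,16,32,64\}$. The smaller orders in the grid of [4] have negative capacity at this budget. We will use $\epsilon_3\approx1.941$ and $\epsilon_4\approx4.627$.

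### 2.2 Privacy Scheduling

There are $n$ tasks, known in advance. Task $i$ has weight $w_i>0$ and requests a set $S_i$ of at most $s$ blocks, with demand $d_{ij\alpha}>0$ for $j\in S_i$. Block $j$ has remaining capacities $c_{j\alpha}$. A set $X$ of tasks is *feasible* if every block $j$ that it touches satisfies
$$\exists\alpha\in A:\quad\sum_{i\in X:\,j\in S_i}d_{ij\alpha}\le c_{j\alpha}.$$
We call such an $\alpha$ a *witness* for $j$. Let OPT be the largest weight of a feasible set. A scheduler has *ratio* $R$ if it always returns a feasible set, with expected weight at least $\mathrm{OPT}/R$. We discard tasks that are infeasible on their own, and then blocks that no task requests.

An instance is **RDP-shaped** if every $d_{ij\alpha}$ is nondecreasing in $\alpha$ and every $(\alpha-1)c_{j\alpha}$ is concave in $\alpha$. By §2.1, all instances built from exact RDP curves are RDP-shaped.

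A task has **one curve** if $d_{ij\alpha}$ does not depend on $j\in S_i$. The formulation in [1] also allows a different curve on each block.

### 2.3 Results We Use

**Fact A (Chan [7]).** Fix $s\ge3$ and $\eta>0$. The input is an integer $M_0$ and a list of $M\le2sM_0$ conjunctions, each fixing the values of at most $s$ distinct Boolean variables. Let $\mathrm{sat}$ be the largest number of conjunctions that one assignment satisfies. It is NP-hard to distinguish
$$\mathrm{sat}\ge(1-\eta)M_0\qquad\text{from}\qquad\mathrm{sat}\le(2s/2^s+\eta)M_0 .$$

Chan proves this gap for $M_0$ constraints with at most $2s$ accepting assignments each. Writing one conjunction per accepting assignment gives the form above.

**Fact B (Bansal et al. [8]).** Let $a_{ij}\in[0,1]$, with at most $s$ nonzero entries for each $i$. In randomized polynomial time, one can find $x\in\{0,1\}^n$ with $\sum_i a_{ij}x_i\le1$ for all $j$ whose expected weight is $\Omega(1/s)$ times the optimum over $x\in[0,1]^n$.

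## 3 The Limits of Efficiency-Oriented Scheduling

### 3.1 Two Alphas per Block Suffice

Define
$$\kappa=\max_{\alpha<\alpha'\text{ consecutive in }A}\ \frac{\alpha'-1}{\alpha'-\alpha}>1.$$
The standard configuration has $\kappa=5$.

Let $\alpha_j^-$ be the smallest order at which block $j$ has positive capacity. Let $\alpha_j^+$ be the next order if it exists and has positive capacity, and let $\alpha_j^+=\alpha_j^-$ otherwise. For a sign $\sigma\in\{-,+\}$, define the normalized demand
$$b_{ij}^\sigma=d_{ij\alpha_j^\sigma}/c_{j\alpha_j^\sigma}.$$

**Property 1.** *For every feasible set $X$ of an RDP-shaped instance, there are signs $\sigma_j$ such that*
$$\sum_{i\in X:\,j\in S_i}b_{ij}^{\sigma_j}\le\kappa\quad\text{for every block }j.\tag{1}$$

*Proof.* If $X$ does not touch $j$, or if $\alpha_j^-$ is a witness, take $\sigma_j=-$. Otherwise let $\alpha>\alpha_j^-$ be a witness, and let $\alpha'$ be the successor of $\alpha_j^-$. Since $c_{j\alpha}$ and $c_{j\alpha_j^-}$ are positive, concavity gives
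$$(\alpha'-1)c_{j\alpha'}\ \ge\ \frac{\alpha'-\alpha_j^-}{\alpha-\alpha_j^-}(\alpha-1)c_{j\alpha}\ \ge\ (\alpha'-\alpha_j^-)\,c_{j\alpha}.\tag{2}$$
Thus $\alpha'=\alpha_j^+$ and $c_{j\alpha}\le\kappa c_{j\alpha'}$. Demands at $\alpha'$ are no larger than demands at $\alpha$, so $\sigma_j=+$ satisfies (1). ∎

### 3.2 Choosing Between Them Is Exponentially Hard

**Property 2 (lower bound).** *Fix $s\ge3$ and use the standard configuration. It is NP-hard to approximate privacy knapsack within any constant ratio smaller than $2^s/(2s)$. This holds even when:*

1. *every task has weight 1 and one curve, that of a single subsampled Gaussian;*
2. *every block's remaining capacity is what one earlier subsampled Gaussian leaves of a fresh block;*
3. *on each block it requests, every task needs at most $1/n$ of the remaining capacity at some order.*

With a single order, condition 3 would let all tasks run together.

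The proof, in Appendix A, treats each block as a Boolean variable that chooses between orders 3 and 4, and each task as a conjunction. The obstacle is condition 1. A task with one curve prefers order 3 exactly on the blocks whose ratio $c_{j4}/c_{j3}$ lies below its own ratio $d(4)/d(3)$. Its preferences therefore follow a threshold in one global ordering of the blocks. We copy each variable to many positions in that ordering and place each conjunction at a random scale, which makes the ordering useless to the scheduler.

The lower bound is tight up to a constant.

**Property 3 (upper bound).** *RDP-shaped privacy knapsack has a randomized polynomial-time scheduler with ratio $O(\kappa2^s/s)$. The hidden constant is absolute, and $s$ may be part of the input.*

The rest of this section proves Property 3.

### 3.3 Reserving Blocks

Choosing signs well costs a factor $2^s/s$. Resolving knapsack conflicts afterwards in the usual way would cost another factor $s$. We avoid this by letting a task *reserve* some blocks for its exclusive use. A reserved block needs no lucky sign, so a task that reserves more can be sampled less often.

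**Preprocessing.** If $2^s/s\ge n$, return the heaviest task. Otherwise $3^s$ is polynomial in $n$. Add private blocks to each task until it requests exactly $r=s+1$ blocks. A private block has demand and capacity 1 at every order, so feasibility is unchanged.

**Plans.** A *plan* $p$ consists of a task $i$ and a set $L_p$ of signed blocks $e=(j,\sigma)$, with distinct $j\in S_i$. Writing $b_{pe}=b_{ij}^\sigma$, we require
$$\sum_{e\in L_p}b_{pe}\le\tfrac12.\tag{3}$$
Set $S_p=S_i$ and $w_p=w_i$. The blocks of $S_p$ that do not appear in $L_p$ form the reserved set $F_p$. By (3), $F_p$ contains all of the task's private blocks. There are at most $n3^r$ plans.

Write $p'\to p$ if $F_{p'}\cap S_p\ne\emptyset$. This holds whenever the two plans belong to the same task, including when $p'=p$. Define
$$D(p,p')=r-|L_p\cap L_{p'}|=|F_{p'}|+|L_{p'}\setminus L_p|.$$

The next property is the key step. Any feasible set can make its reservations so that few of its plans obstruct any given plan from nearby.

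**Property 4.** *Let $\theta=0.9$. Let $X$ be feasible, with signs $\sigma_j$ as in Property 1. There are plans $p_i$ for the tasks $i\in X$, using only these signs, such that every plan $p$ of every task satisfies*
$$\sum_{i\in X:\ p_i\to p}\theta^{2D(p,p_i)}\le1620\,\kappa.$$

*Proof.* For $i\in X$, sort the numbers $b_{ij}^{\sigma_j}$ as $b_{(1)}\ge\dots\ge b_{(r)}$. Let $t$ be the largest index with $b_{(t)}>\theta^t/18$; it exists because $b_{(1)}\ge1$. Let $B_i$ consist of the first $t$ blocks. The other demands sum to at most $\sum_{t'\ge1}\theta^{t'}/18=1/2$. Each $j\in B_i$ has $\theta^{|B_i|}\le18b_{ij}^{\sigma_j}$, so (1) gives
$$\sum_{i:\,j\in B_i}\theta^{|B_i|}\le18\kappa.\tag{4}$$

Given a linear ordering of all blocks, let $F_i$ be the shortest initial segment of $S_i$ that contains $B_i$. Choose an ordering that **maximizes** $\sum_{i\in X}\theta^{|F_i|}$. Consider moving one block $j$ to the end. The term of task $i$ changes as follows.

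- If $j\in B_i$, it falls by at most $\theta^{|F_i|}\le\theta^{|B_i|}$.
- If $j\in F_i\setminus B_i$, then $F_i$ loses exactly $j$, and the term rises by $\theta^{|F_i|}/9$.
- If $j\notin F_i$, it is unchanged.

The total cannot rise. By (4), for every block $j$,
$$\sum_{i:\,j\in F_i}\theta^{|F_i|}\le18\kappa+9\cdot18\kappa=180\kappa.\tag{5}$$

Let $p_i$ reserve $F_i$ and use the signs $\sigma_j$ on its other blocks. It satisfies (3) because $B_i\subseteq F_i$.

Now take any plan $p$, and list $S_p$ as $j_1,\dots,j_r$ in the chosen ordering. If $p_i\to p$, then $j_t\in F_i$ for some $t$. All blocks of $L_{p_i}$ come after $j_t$, so $D(p,p_i)\ge t$. Also $D(p,p_i)\ge|F_i|$. By (5), the sum in the statement is at most
$$\sum_{t=1}^r\theta^t\sum_{i:\,j_t\in F_i}\theta^{|F_i|}\le9\cdot180\kappa.\qquad∎$$

### 3.4 The Scheduling Algorithm

**The relaxation.** We use a unit vector $v_j$ for each block and a number $x_p\ge0$ for each plan. Identify signs with $\pm1$, and put
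$$u_p=\sum_{(j,\sigma)\in L_p}\sigma v_j,\qquad h_p=1+\frac{\|u_p\|^2}{r},\qquad\omega(D)=(3/4)^D(1+2D)^2 .$$
Let $K=1620\sup_{D\ge0}(25/27)^D(1+2D)^4$, an absolute constant. Call $p'$ *near* $p$ if $D(p,p')\le\sqrt r$, and *far* otherwise. We maximize $\sum_pw_px_p$ subject to
$$r\sum_{p'\to p}\omega(D(p,p'))\,x_{p'}\le K\kappa h_p\quad\text{for all }p,\tag{6}$$
$$\sum_{p':\,e\in L_{p'}}b_{p'e}\,x_{p'}\le\kappa\quad\text{for all }e,\tag{7}$$
$$r\sum_{p'\text{ near }p:\ e\in L_{p'}}b_{p'e}\,x_{p'}\le9\kappa h_p\quad\text{for all }p\text{ and }e\in L_p.\tag{8}$$

Each $h_p$ is affine in the Gram matrix of the $v_j$, so this is a semidefinite program of polynomial size. It is bounded, and it is strictly feasible at orthonormal $v_j$ and small positive $x_p$. A feasible solution with at least half the optimal value can be found in polynomial time.

**Property 5.** *The program has value at least* OPT.

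*Proof.* Apply Property 4 to an optimal set $X$. Put $x_{p_i}=1$ for $i\in X$, and $x_p=0$ for all other plans. Put $v_j=\sigma_jv$ for one unit vector $v$. The objective is OPT, and (7) follows from (1).

Take any plan $p$ and any $i\in X$, and write $D=D(p,p_i)$. At least $r-D$ terms of $u_p$ equal $v$, and there are at most $D$ others. Hence $\|u_p\|\ge r-2D$. Since $h_p\ge1$, this gives
$$r\le h_p\,(1+2D/\sqrt r)^2.\tag{9}$$

If the left side of (8) is nonzero, then some $p_i$ is near $p$, so $r\le9h_p$. Thus (8) follows from (7).

Inequality (9) also gives
$$r\,\omega(D)\le h_p(3/4)^D(1+2D)^4\le h_p\,\frac{K}{1620}\,\theta^{2D}.$$
Summing over $p_i\to p$ and applying Property 4 proves (6). ∎

**The rounding.** Set $\gamma=1/(C\kappa)$ for a sufficiently large absolute constant $C$.

> **Algorithm 1: Offline scheduling with two alphas**
>
> 1. Solve the program (6)–(8).
> 2. Draw a standard Gaussian vector $g$. Let $t_j=\langle g,v_j\rangle/(5\sqrt r)$, and let $\xi_j$ be $t_j$ clipped to $[-\frac12,\frac12]$. Given $g$, independently give each block the sign $+$ with probability $(1+\xi_j)/2$, and $-$ otherwise.
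> 3. Independently of everything else, *mark* each plan $p$ with probability $y_p=\gamma r(3/4)^{|F_p|}x_p/h_p$. A marked plan is *active* if all of $L_p$ agrees with the signs.
> 4. *Accept* each active plan $p$, unless
>    - (a) another active plan $p'$ has $p'\to p$; or
>    - (b) for some $e\in L_p$, the demands $b_{p'e}$ of the active plans with $e\in L_{p'}$ and $b_{p'e}\le b_{pe}$, including $p$, sum to more than 1.
> 5. Run the tasks of the accepted plans.

The term $p'=p$ of (6) shows that $y_p\le\gamma\kappa K\le1$.

Step 2 adapts the rounding of Charikar, Makarychev and Makarychev [10]. We prove the form of their estimate that we need.

**Property 6.** *The signs agree with $L_p$ with probability at least $2^{-|L_p|}h_p/130$.*

*Proof.* With sums over $(j,\sigma)\in L_p$, let $Z=\sum\sigma t_j$ and $Q=\sum t_j^2$. Then $\mathbb EZ^2=\|u_p\|^2/(25r)$ and $\mathbb EQ\le1/25$.

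Let $G$ be the event $Q\le1/4$. On $G$, none of these $t_j$ is clipped. Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, on $G$ we have $\prod(1+\sigma\xi_j)\ge e^{Z-1/4}$. The symmetry $g\mapsto-g$ shows that the desired probability is at least
$$2^{-|L_p|}e^{-1/4}\,\mathbb E[\mathbf 1_G\cosh Z]\ \ge\ 2^{-|L_p|}e^{-1/4}\,\mathbb E[\mathbf 1_G(1+Z^2/2)].$$

We have $\mathbf 1_G\ge1-4Q$. Cauchy–Schwarz and Gaussian fourth moments give $\mathbb E[Z^2Q]\le3\,\mathbb EZ^2\,\mathbb EQ$. The last expectation in the display is therefore at least $\frac{21}{25}+\frac{13}{50}\mathbb EZ^2\ge h_p/100$. Finally, $100e^{1/4}<130$. ∎

*Proof of Property 3.*

**Feasibility.** Rule (a) accepts at most one plan per task. If an accepted plan reserves block $j$, rule (a) rejects every other plan that requests $j$, and a single task is feasible. Otherwise, all accepted plans that request $j$ contain $(j,\sigma)$, where $\sigma$ is the sign drawn for $j$. Rule (b), applied to the one with the largest demand, shows that $\alpha_j^\sigma$ is a witness.

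**Correlations.** Fix a plan $p$ with $y_p>0$. Take $p'\ne p$ and write $D=D(p,p')$. Given $g$, each element of $L_{p'}\setminus L_p$ either contradicts $L_p$, or concerns a new block and holds independently with probability at most $3/4$. Multiplying these bounds and integrating over $g$ gives
$$\Pr[p'\text{ active}\mid p\text{ active}]\le y_{p'}(3/4)^{|L_{p'}\setminus L_p|}=\gamma r(3/4)^Dx_{p'}/h_{p'}.\tag{10}$$

Also $\|u_p-u_{p'}\|\le2D$, and $\sqrt{h_p}$ is the norm of the vector $(1,u_p/\sqrt r)$. The triangle inequality and $h_{p'}\ge1$ give
$$h_p\le h_{p'}(1+2D/\sqrt r)^2.\tag{11}$$

We now bound the rejection probabilities, conditioned on $p$ being active.

**Rule (a).** By (10), (11) and (6), this rule rejects $p$ with probability at most
$$\frac{\gamma r}{h_p}\sum_{p'\to p}\omega(D(p,p'))\,x_{p'}\le\gamma\kappa K.$$

**Rule (b).** We have $b_{pe}\le1/2$. Rejection at $e$ therefore requires that, among the other plans, either the far ones or the near ones contribute more than $1/4$.

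By (10) and (7), the far plans contribute at most $\gamma\kappa r(3/4)^{\sqrt r}$ in expectation. Markov's inequality and a union bound over $e$ give a rejection probability of at most $4\gamma\kappa r^2(3/4)^{\sqrt r}=O(\gamma\kappa)$.

For the near plans, let $Y_e$ be the sum of $b_{p'e}$ over all *marked* near plans $p'\ne p$ with $e\in L_{p'}$ and $b_{p'e}\le b_{pe}$. This bounds their contribution, and it is independent of whether $p$ is active. By (11) and (8),
$$\mathbb EY_e\le\frac{9\gamma r}{h_p}\sum_{p'\text{ near }p:\ e\in L_{p'}}b_{p'e}\,x_{p'}\le81\gamma\kappa\le\tfrac18 .$$
The summands of $Y_e$ are independent and lie in $[0,b_{pe}]$, so $\operatorname{Var}Y_e\le81\gamma\kappa b_{pe}$. Chebyshev's inequality and (3) give
$$\sum_{e\in L_p}\Pr[Y_e>\tfrac14]\le64\cdot81\,\gamma\kappa\sum_{e\in L_p}b_{pe}\le2592\,\gamma\kappa.$$

**Efficiency.** For large enough $C$, an active plan is thus accepted with probability at least $1/2$. By Property 6,
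$$\Pr[p\text{ accepted}]\ge\frac{y_p\,2^{|F_p|-r}h_p}{260}=\frac{\gamma r\,(3/2)^{|F_p|}}{260\cdot2^r}\,x_p\ge\frac{\gamma r}{260\cdot2^r}\,x_p .$$
Multiply by $w_p$ and sum over plans. By Property 5, the expected weight is $\Omega\big(s/(\kappa2^s)\big)\cdot\mathrm{OPT}$. ∎

## 4 Applicability

Whether a workload can be this hard depends on how unevenly its blocks have been consumed. Define the *spread* of an instance as $\max_{j,\alpha}c_{j\alpha}/c_{j\alpha_j^-}$. Fresh standard blocks have spread about 5. The spread grows without bound when one order nears exhaustion while a higher order keeps its budget.

**Property 7.** *Consider RDP-shaped instances of spread at most $\rho$.*

1. *Ratio $O(\rho s)$ is achievable in randomized polynomial time.*
2. *If each task has one curve, so is ratio $O\big(\kappa s(1+\log_2\rho)^{|A|-1}\big)$.*
3. *Fix $s\ge3$ and $\rho\ge12$, and allow a different curve on each requested block. In the standard configuration, every constant ratio below $(2s/2^s+40s^2/\rho)^{-1}$ is NP-hard, even with identical blocks.*

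*Proof.* Part 3 is proved in Appendix A. For the other parts, suppose we fix one order of positive capacity per block, and some set $X$ has total normalized demand at most $\Lambda\ge1$ on every block. Truncate each normalized demand at 1. Then $\mathbf 1_X/\Lambda$ is a fractional solution, so Fact B finds a set of expected weight $\Omega(w(X)/(\Lambda s))$. That set is feasible, because a task whose demand on a block was truncated is alone on that block.

For part 1, fix $\alpha_j^-$ everywhere. An optimal set has $\Lambda=\rho$.

For part 2, group the tasks by the integers $\lfloor\log_2\min\{\rho,\,d(\alpha')/d(\alpha)\}\rfloor$, taken over all consecutive orders $\alpha<\alpha'$. There are at most $(1+\log_2\rho)^{|A|-1}$ groups.

Fix a group and a block with $\alpha_j^-\ne\alpha_j^+$, and let $t$ be the group's integer for this pair of orders. If $c_{j\alpha_j^+}/c_{j\alpha_j^-}\le2^{t+1}$, then $b_{ij}^-\le2b_{ij}^+$ throughout the group, and we fix $\alpha_j^-$. Otherwise $\rho>2^{t+1}$, so the group's demand ratios are below $2^{t+1}$. Then $b_{ij}^+\le b_{ij}^-$, and we fix $\alpha_j^+$.

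By (1), the part of an optimal set inside the group has $\Lambda=2\kappa$. Return the best solution over all groups. ∎

With per-block curves, the threshold in the standard configuration is therefore $\min\{2^s,\rho\}$ up to factors polynomial in $s$. With one curve per task, exponential hardness needs a spread that is doubly exponential in $s$. This is consistent with DPack's good measured performance [1]. Our lower bounds also make no claim about workloads in which every request is a contiguous range of blocks.

## 5 Related Work

**Privacy scheduling.** The closest work is DPack [1], which defines the problem and the notion of a best alpha. PrivateKube [2] uses the same feasibility rule but optimizes for fairness. Cohere [3] optimizes efficiency with an integer programming solver. We know of no earlier lower bound for privacy knapsack that is superlinear in $s$.

**Sparse packing.** With one order, the problem is a column-sparse packing program. It has an $O(s)$-approximation [8], and for large $s$ it has no $s/(12+\eta)$-approximation unless NP ⊆ BPP [9]. Sampling and then discarding by size comes from [8]. The reservation ordering of Property 4 and the constraints (6) and (8) are, to our knowledge, new. They remove the factor $s$ that this technique otherwise loses.

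**Constraint satisfaction.** Boolean Max-$s$-CSP has threshold $\Theta(2^s/s)$, by the algorithm of [10] and the hardness result of [7]. We use both. Our results show that this threshold survives both the addition of knapsack constraints and the restriction to preferences that one RDP curve can express.

**Ordered instances.** Multiscale constructions that make an ordering unhelpful are known for directed cuts in acyclic graphs [11], and acyclic constraint problems have been used to prove hardness of graph pricing [12]. The binary-tree variance argument in Appendix A is also used in sequence prediction [13].

## 6 Conclusions

Letting each block choose its own Rényi order raises the approximation threshold of privacy scheduling from $\Theta(s)$ to $\Theta(2^s/s)$, for arbitrary request sets and the standard orders. Unless NP ⊆ BPP, no polynomial-time successor to DPack can beat this in the worst case, and Algorithm 1 attains it. The best dependence on $\kappa$ for finer sets of orders remains open.

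## Appendix A: Formal Proofs

### A.1 Subsampled Gaussians with Prescribed Demands

Consider a sensitivity-one subsampled Gaussian with sampling rate $q\in(0,1]$ and noise variance $1/\ln T$, where $T>1$. By [6], its curve is
$$d(\alpha)=\frac{\ln\mu_\alpha}{\alpha-1},\qquad\mu_\alpha=\mathbb E(1-q+qY)^\alpha,$$
where $Y$ is lognormal with $\mathbb EY^k=T^{k(k-1)/2}$.

**Property 8.** *If $0<\frac43a_3\le a_4\le20$, some subsampled Gaussian has $d(3)=a_3$ and $d(4)=a_4$. Rational parameters $(q,T)$ that attain both values within $\zeta$ can be found in time polynomial in $1/a_3$ and $1/\zeta$.*

*Proof.* As a function of $q$, the moment $\mu_4$ is strictly convex with zero derivative at $q=0$. It therefore increases strictly from 1 to $T^6$. For each $T\ge e^{a_4/2}$ there is a unique $q(T)$ with $\mu_4=e^{3a_4}$, and it is continuous in $T$.

At $T=e^{a_4/2}$ we have $q=1$ and $d(3)=\frac34a_4$. For every $T$ we have $q^4T^6\le\mu_4$, so Minkowski's inequality gives
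$$e^{2d(3)/3}=\mu_3^{1/3}\le1+qT\le1+e^{3a_4/4}T^{-1/2}.$$
Hence $d(3)\to0$ as $T\to\infty$, and by continuity it takes the value $a_3$. The same inequality shows that this happens at $T=O(a_3^{-2})$.

Both $\mu_3$ and $\mu_4$ are fixed polynomials in $(q,T)$, and both are at least 1. A search over a grid of inverse-polynomial spacing therefore finds the parameters. ∎

### A.2 Proof of Property 2

Take an instance from Fact A. Set $\ell=\lceil s^4/\eta^2\rceil$ and $N=2^\ell$, both constants. Identify $\ell$-bit strings with the *positions* $0,\dots,N-1$.

**Blocks and requests.** Create a block $(v,x)$ for each variable $v$ and position $x$. For each conjunction, consider this experiment.

1. Draw $t$ uniformly from $\{0,\dots,\ell-1\}$, and a uniform prefix $\pi\in\{0,1\}^t$.
2. For each literal "$v=\beta$", request the block $(v,\pi\beta y_v)$, where the suffixes $y_v\in\{0,1\}^{\ell-t-1}$ are independent and uniform.
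3. Give the task the *threshold* $z=\pi10\cdots0$.

Create $W=\ell N^{s+1}$ unit-weight tasks per conjunction, listing the outcomes in proportion to their probabilities. Thus $n=WM$. A requested position lies below the task's threshold exactly when its literal has $\beta=0$.

**Curves.** Let $R=20n$. A block at position $x$ gets the remaining capacities
$$c_x(3)=R^{-N-2-x},\qquad c_x(4)=R^{-N+x}.$$
Both are at most $1/20$, so $\epsilon_4-c_x(4)\ge\frac43(\epsilon_3-c_x(3))>0$. By Property 8, one earlier subsampled Gaussian leaves exactly these capacities. It also determines the capacities at the other orders. By (2), they satisfy $c_x(\alpha)\le3c_x(4)$ for all $\alpha\ge4$.

A task with threshold $z$ is the subsampled Gaussian with
$$d_z(3)=10\,c_z(3),\qquad d_z(4)=10\,c_{z-1}(4).$$
It exists because $d_z(4)/d_z(3)=R^{2z+1}\ge4/3$. Its normalized demands are as follows.

| Position | $d_z(3)/c_x(3)$ | $d_z(4)/c_x(4)$ |
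|---|---|---|
| $x<z$ | at most $10/R$ | at least $10$ |
| $x\ge z$ | at least $10$ | at most $10/R$ |

**Precision.** All prescribed demands and capacities are at least $R^{-2N-1}$, which is inverse-polynomial in $n$. By Property 8, we can realize each of them within 5% with rational parameters, in polynomial time.

If the input must be a table of rationals, round demands up and capacities down on a sufficiently fine grid. Then replace $(\alpha-1)c_x(\alpha)$ by its least concave majorant, which lies between the rounded and the exact values. The table is RDP-shaped, so (2) still applies, and the total errors are at most 10%.

The small entries above are then at most $13/R<1/n$, and the large entries exceed 8. In particular, for $x<z$ and $\alpha\ge4$,
$$d_z(\alpha)\ge d_z(4)>8c_x(4)>c_x(\alpha).$$
We have shown the following, which includes condition 3.

- On the block of a literal "$v=0$", the task fits only at order 3, where it needs at most $1/n$ of the capacity.
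- On the block of a literal "$v=1$", the task does not fit at order 3, and it needs at most $1/n$ of the capacity at order 4.

**Completeness.** Take an optimal assignment. Use order 3 on every copy of a variable set to 0, and order 4 on all other blocks. All tasks of satisfied conjunctions fit together, so $\mathrm{OPT}\ge W\cdot\mathrm{sat}$.

**Soundness.** Take a feasible set, and choose a witness for each block it touches. Let $f(v,x)=0$ if the chosen witness of $(v,x)$ is 3, and $f(v,x)=1$ in all other cases. For each literal "$v=\beta$" of a scheduled task, the requested block has $f=\beta$.

Let $P_v(\pi)$ be the mean of $f(v,\cdot)$ over the positions with prefix $\pi$. It is the midpoint of $P_v(\pi0)$ and $P_v(\pi1)$, so
$$\Delta_v(\pi)=|P_v(\pi\beta)-P_v(\pi)|$$
does not depend on $\beta$. Write $\phi_1(a)=a$ and $\phi_0(a)=1-a$.

Fix a conjunction and a prefix $\pi$. The suffixes are independent, so the scheduled fraction of the corresponding tasks is at most
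$$\prod_{(v=\beta)}\phi_\beta(P_v(\pi\beta))\ \le\ \prod_{(v=\beta)}\phi_\beta(P_v(\pi))+\sum_{(v=\beta)}\Delta_v(\pi),\tag{12}$$
where the products and the sum run over the conjunction's literals.

The product on the right is the probability that the conjunction holds when each variable $v$ is independently set to 1 with probability $P_v(\pi)$. For fixed $\pi$, these products therefore sum to at most $\mathrm{sat}$ over all conjunctions.

To bound the last term, let $\pi_t$ be a uniform prefix of length $t$. Then
$$\mathbb E\,\Delta_v(\pi_t)^2=\mathbb E\,P_v(\pi_{t+1})^2-\mathbb E\,P_v(\pi_t)^2 .$$
The sum over $t$ telescopes to the variance of $f(v,\cdot)$, which is at most $1/4$. By Cauchy–Schwarz, the mean of $\Delta_v(\pi)$ over $t$ and $\pi$ is at most $1/(2\sqrt\ell)$.

Average (12) over $t$ and $\pi$, and sum over conjunctions. With completeness, this gives
$$\mathrm{sat}\ \le\ \frac{\mathrm{OPT}}{W}\ \le\ \mathrm{sat}+\frac{sM}{2\sqrt\ell}\ \le\ \mathrm{sat}+\eta M_0 .$$
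By Fact A, every ratio below $(1-\eta)/(2s/2^s+2\eta)$ is NP-hard. Taking $\eta$ small proves the property. ∎

### A.3 Proof of Property 7, Part 3

Take an instance from Fact A, and let $m_v$ be the number of conjunctions that contain variable $v$. Create one block per variable. On each block, an earlier Gaussian leaves $c(3)=12/\rho$. A Gaussian's curve is proportional to $\alpha$, so
$$c(4)\ge\epsilon_4-\tfrac43\epsilon_3>2.$$
All capacities are below 10, so the spread is below $\rho$.

Create one unit-weight task per conjunction. On block $v$, it runs the subsampled Gaussian from Property 8 with
$$(d(3),d(4))=\begin{cases}\big(6/(\rho m_v),\ 20\big)&\text{for the literal }v=0,\\[2pt]\big(3/(4m_v),\ 1/m_v\big)&\text{for the literal }v=1.\end{cases}$$
We realize the prescribed numbers within 10%, as in §A.2. The spread bound and the bounds below tolerate these errors.

Given an assignment, use order 3 for variables set to 0 and order 4 for the others. The tasks of all satisfied conjunctions fit, so $\mathrm{OPT}\ge\mathrm{sat}$.

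Conversely, take a feasible set with chosen witnesses. Set $v=0$ if its witness is 3, and $v=1$ otherwise. No scheduled task has a false literal "$v=0$", since its demand exceeds every capacity at orders 4 and above. A block with witness 3 admits at most $20m_v/\rho$ tasks with the literal "$v=1$". Hence
$$\mathrm{OPT}\le\mathrm{sat}+\frac{20}{\rho}\sum_vm_v\le\mathrm{sat}+\frac{40s^2}{\rho}M_0 .$$
Fact A, with $\eta$ small, completes the proof. ∎
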